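# CHOOSING WHICH RANKS TO VERIFY: THE MINIMAX WORTH OF PAIRWISE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranker can order almost every pair correctly and still place only poor candidates in its top $B$. We ask which $B$ ranks should be verified instead, when pairwise accuracy is all that is known about the ranker. With $K$ inversions among $n$ candidates, every deterministic rule can be made to return a candidate of true rank about $\min\{K/B,n-B\}$. Randomization reduces this to order $\min\{\sqrt{K/B},n/B\}$. For every concave utility profile, we determine the minimax verification regret with its sharp asymptotic constant and give a rule that attains it. For equally spaced utilities and pairwise error $\varepsilon$, the solution has three phases. If $\varepsilon B\le\pi/4$, the regret is $\sqrt{\pi\varepsilon/(4B)}$. Between $\pi/4$ and $2$, the optimal rule spends part of its budget blindly. If $\varepsilon B\ge2$, no use of the ranker improves on blind sampling in the worst case. When the error is unknown, sampling ranks harmonically is asymptotically optimal and costs a factor $\sqrt{\ln(n/B)/\pi}$.

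## 1 INTRODUCTION

When exact evaluation is expensive, a common procedure is to rank a pool with a cheap model, evaluate the first $B$ candidates, and keep the best. Anonymous (2026) calls this bounded exact-verification retrieval and shows that its regret can stay maximal while the fraction of misordered pairs tends to zero. That work responds by changing the training loss, and it keeps the top-$B$ rule.

We ask how much of the failure belongs to the rule. *Given a ranker with a known pairwise error, which $B$ ranks should be verified, and what does that error then guarantee?*

An example shows that the choice matters. Take $n$ equally spaced utilities in $[0,1]$, sort them correctly, and move the $B$ worst candidates to the front. The pairwise error is about $2B/n$, and the regret of top-$B$ verification tends to one. Any other fixed set of ranks can be defeated with the same error. But if we verify $B$ random candidates among roughly the first $B\sqrt n$, the expected regret is at most $2/\sqrt n$ for every ranking with this error.

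The reason is a difference in cost. Hiding the best $r$ candidates from $B$ known positions takes $rB$ inversions. Hiding them from $B$ random positions requires scattering them over about $rB$ places, which takes about $r^2B$ inversions. The exact solution refines this count. The least favorable ranker scatters the best candidates in reverse order, with the very best deepest. The optimal rule then finds the $t$-th best candidate with a probability that is affine in $t$, whatever the concave utility profile.

We make three contributions.

- **A quadratic separation.** Top-$B$ is minimax among deterministic rules. At every budget, randomization replaces its rank regret $K/B$ by at most $2\sqrt{K/B}$.
- **The minimax law.** For large budgets, the minimax regret is given by a one-dimensional convex minimization, uniformly over concave profiles. This yields the thresholds $\pi/4$ and $2$.
- **The price of not knowing the error.** We find the optimal constant for a single rule that must serve all error levels.

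Section 3 sets up the problem, Section 4 states the results, and Section 5 describes the rules. All proofs are in the appendix.

## 2 RELATED WORK

**Ranking near the top.** The weakness of pairwise error at the head of a list motivates top-weighted objectives (Clémençon & Vayatis, 2007; Rudin, 2009). Our closest antecedent is Proposition 1 of Anonymous (2026), which exhibits this weakness for verification regret. We take the deployment model and the layer-cake view of regret from that paper. These works change how the ranker is trained, whereas we fix the ranker and optimize its use.

**Selection under stochastic models.** Ordinal optimization compares top-ranked and blind selection under observation noise (Ho et al., 1992). Nagaraja & David (1994) study the best true value among the top-scored members of an i.i.d. sample. Kleinberg & Raghu (2015) and Mehta et al. (2020) select independent variables with known laws to maximize their expected maximum. We constrain only the expected number of inversions.

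**Randomizing against an imperfect score.** The idea of looking below the top is not new. Quantilizers sample from a top fraction of actions (Taylor, 2016), which is our window rule at $B=1$. Huang et al. (2025) use regularized sampling to limit the exploitation of reward-model error. Lyu et al. (2023) model artifacts at the top of docking rankings and consider spreading tests across rank ranges. Randomized verification is also used to estimate best-of-$N$ performance (arXiv:2612.50684), and randomized best-of-$B$ play is studied in online learning (Falck & Orton, 2022; Bhaskara et al., 2022). We know of no earlier minimax analysis of best-of-$B$ verification under an inversion constraint.

**Tools.** We sample by dependent rounding (Deville & Tillé, 1998; Srinivasan, 2001). Our main lower bound equalizes the marginal value of a probe across locations, a classical principle of search theory (Koopman, 1957).

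## 3 VERIFICATION UNDER A PAIRWISE-ERROR CONSTRAINT

A pool has utilities $v_1>\dots>v_n\ge0$. The ranker places the $j$-th best candidate at position $x_j$, so $x$ is a permutation of $[n]$. Its number of inversions is
$$\operatorname{inv}(x)=\#\{j<k:x_j>x_k\}.$$
The ranking may vary randomly from pool to pool. We assume only that
$$\mathbb E\operatorname{inv}(x)\le K=\varepsilon\binom n2,\qquad K>0,$$
so $\varepsilon$ bounds the mean pairwise error.

A *verification rule* is a random set $S$ of $B\le n$ positions, drawn independently of $x$. Smaller sets may be padded arbitrarily. The *rank regret*
$$\rho=\min\{j:x_j\in S\}-1$$
counts the candidates better than the best verified one.

**Utility profiles.** The verification regret is $v_1-v_{1+\rho}=\varphi(\rho)$. We assume that the profile $\varphi:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and concave, with $\varphi(0)=0$. Concavity says that utility gaps are widest at the top. Examples are $t/n$ for equally spaced utilities and $\ln(1+t)$ for exponential quantiles. The layer-cake formula reads
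$$\mathbb E\varphi(\rho)=\int_0^\infty\varphi'(t)\Pr(\rho>t)\,dt. \tag{1}$$

**Minimax regret.** Define
$$V_\varphi(n,K,B)=\inf_{\text{rules}}\ \sup_{\mathbb E\operatorname{inv}(x)\le K}\mathbb E\varphi(\rho),
\qquad
\ell=\min\Big\{\sqrt{K/B},\ n/B\Big\}.$$
Our lower bounds also cover rules that inspect scores or features, since these can be held constant in the hard instances.

## 4 FROM PAIRWISE ERROR TO MINIMAX REGRET

We first find the order of the regret for all finite parameters, and then its sharp constant.

### 4.1 Deterministic–randomized separation

**Proposition 1 (Top-$B$ is the best deterministic rule).** *If $K/B$ is an integer, the minimax regret over deterministic rules is $\varphi(\min\{K/B,n-B\})$, and top-$B$ attains it.*

**Proposition 2 (Randomization takes a square root).** *For $\varphi(t)=t$ and all $n,K,B$,*
$$\ell/2-1\le V_\varphi(n,K,B)\le2\ell .$$

For equally spaced utilities, pairwise error $\varepsilon$ therefore guarantees regret at most $\sqrt{2\varepsilon/B}$ at every pool size. For fixed $\varepsilon>0$ and $B$, the guarantee of every deterministic rule tends to one as $n$ grows.

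### 4.2 The minimax law

Set
$$\Psi_\varphi(n,K,B)=\min_{\substack{\alpha,\gamma\ge0\\ \alpha n+\gamma K=B}}\ \int_0^\infty\varphi'(t)\,e^{-\alpha t-\gamma t^2/2}\,dt. \tag{2}$$

**Theorem 3 (Minimax verification regret).** *As $B\to\infty$ and $\ell\to\infty$,*
$$V_\varphi(n,K,B)=(1+o(1))\,\Psi_\varphi(n,K,B),$$
*uniformly over $n$, $K$ and all concave profiles $\varphi$.*

The constraint in (2) splits the budget into two parts. Spending $\alpha n$ verifications uniformly finds each candidate at rate $\alpha$. Spending $\gamma K$ according to the ranker is worth an additional rate $\gamma t$ for the $t$-th best candidate. When $\alpha=0$, the value is that of a Rayleigh-distributed rank regret with mean $\sqrt{\pi K/(2B)}$.

### 4.3 When pairwise accuracy is worth having

**Corollary 4 (Three phases).** *Let $\varphi(t)=t/n$. If $B\to\infty$, $n/B\to\infty$ and $\varepsilon B\to z\in(0,\infty)$, then*
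$$B\,V_\varphi\to\Phi(z)=\min_{0\le p\le1}\int_0^\infty e^{-pu-(1-p)u^2/z}\,du .$$
*The minimizer $p$, which is the blind share of the budget, is unique and satisfies:*

| Error level | Blind share | $\Phi(z)$ |
|---|---|---|
| $z\le\pi/4$ | $p=0$ | $\sqrt{\pi z}/2$ |
| $\pi/4<z<2$ | $0<p<1$ | below both $\sqrt{\pi z}/2$ and $1$ |
| $z\ge2$ | $p=1$ | $1$ |

Blind sampling has regret $(1+o(1))/B$. A bound on pairwise error thus improves the worst-case regret, to leading order, exactly when it is below $2/B$. The larger the budget, the more accurate the ranker must be before its accuracy certifies any gain.

### 4.4 Unknown error

Let $A(n,B)$ be the infimum of the constants $A$ for which one rule satisfies $\mathbb E\rho\le A\sqrt{\operatorname{inv}(x)}$ for every ranking $x$. By Jensen's inequality, such a rule has regret at most $\varphi(A\sqrt K)$ for every $K$ and every concave profile.

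**Theorem 5 (One rule for all error levels).** *If $\ln(n/B)\to\infty$ and $B/\ln(n/B)\to\infty$, then*
$$A(n,B)=(1+o(1))\sqrt{\frac{\ln(n/B)}{2B}},$$
*and the harmonic rule of Section 5 attains this value.*

This exceeds the known-error constant $\sqrt{\pi/(2B)}$ by the factor $\sqrt{\ln(n/B)/\pi}$.

## 5 VERIFICATION RULES

Every rule below uses only the predicted order. Rules specified by inclusion probabilities are implemented by Lemma 6 and never exceed their budget.

**Window rule.** Verify a uniformly random $B$-subset of the first $W$ positions. Taking $W\approx\min\{\sqrt{KB},n\}$ gives Proposition 2.

**Affine-hazard rule.** Given $\alpha,\gamma\ge0$, not both zero, and $K'>0$, define
$$d\mu(u)=\varphi'(u)e^{-\alpha u-\gamma u^2/2}du,\qquad m_2=\int\frac{u^2}{2}\,d\mu,\qquad X(t)=\frac{K'}{m_2}\int(u-t)_+\,d\mu(u). \tag{3}$$
The function $X$ is continuous, decreases strictly to zero, and has integral $K'$ over $[0,\infty)$. Put $t_i=X^{-1}(i)$ if $i<X(0)$, and $t_i=0$ otherwise. Position $i$ receives inclusion probability $\min\{1,\alpha+\gamma t_i\}$.

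Theorem 3 is attained by taking $K'\approx K$ and $(\alpha,\gamma)$ near the minimizer of (2), with a small share of the budget reserved for a wide window. For a linear profile and $\alpha=0$, the rule reaches depth $X(0)\approx\sqrt{8KB/\pi}$. The first transition in Corollary 4 occurs when this depth reaches $n$.

**Harmonic rule.** Position $i$ receives inclusion probability $\min\{1,\beta/i\}$, where $\beta\le n$ is the largest integer with $\beta(1+\ln(n/\beta))\le B$.

## 6 LIMITATIONS

The results are worst-case, and we report no experiments. If ranking errors are known to be benign, top-$B$ can be the better rule. The sharp constants require large budgets. At $B=4$ or $8$, Proposition 2 gives the order of the rank regret but not its constant.

Randomization does not rescue a pool whose entire value lies in one candidate. For $\varphi$ close to $\min\{t,1\}$, formula (2) gives nearly maximal regret once $\ell$ is large, so the separation of Anonymous (2026) persists for such pools under every rule. We do not determine the minimax regret for nonconcave profiles, for constraints on value error, or for sequential verification.

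## 7 CONCLUSION

Pairwise accuracy controls the quantile of the returned candidate at every pool size, provided the verified ranks are randomized. Formula (2) gives the asymptotically exact strength of this control. The rule that spends the verification budget therefore deserves to be designed along with the loss that trains the ranker.

## A PROOFS

Let $d_j=\#\{k>j:x_k<x_j\}$. Then $\sum_jd_j=\operatorname{inv}(x)$ and $d_j<x_j\le d_j+j$. In particular, for $L\le n$,
$$\sum_{j\le L}x_j\le\operatorname{inv}(x)+L^2. \tag{4}$$

We also use a scaling inequality. If $w\ge0$ is nonincreasing, $H$ is convex with $H(0)=0$, and $0<\theta\le1$, then
$$\int_0^\infty we^{-\theta H}\le\frac1\theta\int_0^\infty we^{-H}. \tag{5}$$
To see this, use $\theta H(t)\ge H(\theta t)$, substitute $y=\theta t$, and note that $w(y/\theta)\le w(y)$.

### A.1 Sampling lemmas and the separation

**Lemma 6 (Dependent rounding; Srinivasan, 2001).** *If $\lambda\in[0,1]^n$ and $\sum_i\lambda_i\le B$, there is a random $B$-set $S$ with $\Pr(S\cap Q=\varnothing)\le\prod_{i\in Q}(1-\lambda_i)$ for every $Q\subseteq[n]$.*

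*Proof.* Increase $\lambda$ until its sum is $B$. While two coordinates are fractional, move them in opposite directions by equal amounts to one of the two extreme feasible points, choosing the point so that the mean displacement is zero. Each step makes a coordinate integral. The product is concave along each move, so its expectation does not increase. The final vector is the indicator of $S$. □

**Lemma 7 (Window rule).** *Let $B\le W\le n$. Under the window rule, $\rho=Z+N$ with $Z,N\ge0$ and, for integers $r\ge0$,*
$$\mathbb EZ=\frac{W-B}{B+1},\qquad\Pr(Z\ge r)\le e^{-rB/W},\qquad\mathbb EN\le K/W .$$
*If $W=n$, then $N=0$.*

*Proof.* Fix $x$. Let $Z$ and $N$ count the candidates inside and outside the window that beat the best verified one. Then $Z$ is the minimum of a uniform $B$-subset of $\{0,\dots,W-1\}$, which gives the first two claims.

Let $N_q$ count the outside candidates that beat the $(q+1)$-th best candidate in the window. It is nondecreasing in $q$, and $\sum_qN_q\le\operatorname{inv}(x)$. Since $Z$ is stochastically smaller than one uniform draw, $\mathbb EN_Z\le\operatorname{inv}(x)/W$. Average over $x$. □

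*Proof of Proposition 1.* Under top-$B$, each of the $\rho$ better candidates is inverted with all $B$ verified ones. Hence $\rho\le\min\{\operatorname{inv}(x)/B,n-B\}$, and Jensen's inequality gives the upper bound.

Conversely, fix $S$ and put $r=\min\{K/B,n-B\}$. Place the best $r$ candidates, in order, in the first $r$ positions outside $S$. Place the others in order in the remaining positions. Then $d_j\le B$ for $j\le r$ and $d_j=0$ otherwise. Thus $\operatorname{inv}(x)\le K$ and $\rho\ge r$. □

*Proof of Proposition 2.* Apply Lemma 7 with $W=\lceil\sqrt{K(B+1)}\rceil$, clipped to $[B,n]$. Both $\mathbb EZ$ and $\mathbb EN$ are then at most $\sqrt{K/(B+1)}$. Taking $W=n$ instead gives $\mathbb E\rho\le n/B$. One of these two rules achieves $2\ell$.

For the lower bound we may assume $r=\lfloor\ell\rfloor\ge1$. Place the best $r$ candidates uniformly at random in distinct positions of $[Br]$, and the others in order. Then $\operatorname{inv}(x)\le Br^2\le K$. A fixed $S$ finds each of these candidates with probability at most $1/r$. Therefore $\mathbb E\rho\ge\sum_{j=1}^r(1-j/r)=(r-1)/2$. □

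### A.2 Upper bound in Theorem 3

**Lemma 8 (Comparison with an affine hazard).** *The probabilities of the affine-hazard rule sum to at most $\alpha n+\gamma K'$. For every ranking $x$ and integer $1\le L\le n$,*
$$\mathbb E\varphi(\min\{\rho,L\})\le\int d\mu+\gamma m_2\Big(\frac1{K'}\sum_{j\le L}x_j-1\Big).$$

**Proof overview.** We couple the discovery of a good candidate with a reference variable of hazard $\alpha+\gamma u$. Concavity bounds the difference in regret by a linear expression. The curve $X$ is chosen so that each candidate's contribution to this expression is at most a fixed multiple of its position.

*Proof.* At most $X(t)$ positions have $t_i>t$. Hence $\sum_it_i\le\int X=K'$, which proves the first claim.

Put
$$H_0(u)=\alpha u+\gamma u^2/2,\qquad H(y)=\int_0^y\big(\alpha+\gamma t_{x_{\lceil q\rceil}}\big)\,dq\quad(0\le y\le L).$$
The event $\rho>y$ means that the best $\lfloor y\rfloor+1$ candidates are missed. Lemma 6 gives $\Pr(\rho>y)\le e^{-H(y)}$ for $y<L$.

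Let $Y$ have survival function $e^{-H_0}$, so that $\mathbb E\varphi(Y)=\int d\mu$. Define
$$\tau(u)=\max\{y\in[0,L]:H(y)\le H_0(u)\}.$$
Since $H_0(Y)$ is a standard exponential variable, $\Pr(\tau(Y)\ge y)=e^{-H(y)}$ for $y\le L$. By the layer-cake formula,
$$\mathbb E\varphi(\min\{\rho,L\})\le\mathbb E\varphi(\tau(Y)).$$

For $\tau=\tau(u)$, rearranging $H(\tau)\le H_0(u)$ gives
$$(\alpha+\gamma u)(\tau-u)\le\gamma\Big[\int_0^\tau(u-t_{x_{\lceil q\rceil}})\,dq-\frac{u^2}2\Big]\le\gamma\Big[\sum_{j\le L}(u-t_{x_j})_+-\frac{u^2}2\Big].$$
Concavity gives $\varphi(\tau)\le\varphi(u)+\varphi'(u)(\tau-u)$, and $Y$ has density $(\alpha+\gamma u)e^{-H_0(u)}$. Therefore
$$\mathbb E\varphi(\tau(Y))-\mathbb E\varphi(Y)\le\gamma\int\Big[\sum_{j\le L}(u-t_{x_j})_+-\frac{u^2}2\Big]d\mu=\gamma m_2\Big(\frac1{K'}\sum_{j\le L}X(t_{x_j})-1\Big).$$
Finally, $X(t_i)\le i$ for every position $i$. □

*Proof of the upper bound in Theorem 3.* Every feasible pair in (2) has $\alpha\ell+\gamma\ell^2/2\le1$, so
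$$\Psi_\varphi\ge\varphi(\ell)/e. \tag{6}$$
Fix a small $\delta>0$ and assume $\ell\ge1$ and $B\ge4\delta^{-7}$. Set
$$L=\lceil\ell/\delta^3\rceil,\qquad K'=(1+\delta)K,\qquad B'=\lceil\delta B\rceil,\qquad W=\min\{n,\lceil B\ell/\delta\rceil\}.$$
Then $L\le n$ and $L^2\le\delta K$. We verify the union of two sets.

The first set uses the affine-hazard rule with $(1-3\delta)$ times a minimizer of (2). Its probabilities sum to at most $(1-3\delta)(1+\delta)B\le B-B'$. By (4), $\mathbb E\sum_{j\le L}x_j\le K'$. Lemma 8 and (5) show that its rank regret $\rho_1$ satisfies
$$\mathbb E\varphi(\min\{\rho_1,L\})\le\Psi_\varphi/(1-3\delta).$$

The second set uses the window rule with budget $B'$ and width $W$. If $W<n$, then $\ell=\sqrt{K/B}$ and $K/W\le\delta\ell$. If $W=n$, the outside term in Lemma 7 vanishes. Also $W/B'\le2\ell/\delta^2$. For small $\delta$, its rank regret $\rho_2$ therefore satisfies
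$$\mathbb E(\rho_2-L)_+\le\frac W{B'}e^{-LB'/W}+\delta\ell\le\frac{2\ell}{\delta^2}e^{-1/(2\delta)}+\delta\ell\le2\delta\ell .$$

The slope of $\varphi$ beyond $L$ is at most $\varphi(\ell)/\ell$. The union thus has regret at most $\Psi_\varphi/(1-3\delta)+2\delta\varphi(\ell)$, which is $(1+O(\delta))\Psi_\varphi$ by (6). □

### A.3 Lower bound in Theorem 3

The same construction serves both sharp lower bounds. Fix an integer $J$, a step $\eta>0$, $T=J\eta$, and levels $\xi_0>\dots>\xi_J\ge0$. Let $\beta,\ell$ be large, with $\beta\ell\xi_0\le n$.

Group $j$ consists of the true ranks from $\lceil(j-1)\eta\ell\rceil+1$ to $\lceil j\eta\ell\rceil$. Independently for each $j$, place group $j$ uniformly at random in distinct positions of
$$I_j=(\beta\ell\xi_j,\ \beta\ell\xi_{j-1}]\cap\mathbb Z .$$
Place all other candidates in order in the remaining positions. For a set $S$, let $H_S$ be the continuous function with $H_S(0)=0$ whose slope on $((j-1)\eta,j\eta)$ is
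$$h_j=\frac{|S\cap I_j|}{\beta(\xi_{j-1}-\xi_j)}.$$

**Lemma 9 (Hiding in reverse order).** *As $\beta,\ell\to\infty$, every ranking so constructed satisfies*
$$\operatorname{inv}(x)\le\beta\ell^2\Big(\eta\sum_{j=1}^J\xi_{j-1}+o(1)\Big),$$
*and $\Pr(\rho>\ell u)=e^{-H_S(u)}+o(1)$ for $0\le u<T$. The errors are uniform when $\xi_0$ and the $h_j$ are bounded above and the gaps $\xi_{j-1}-\xi_j$ are bounded below.*

*Proof.* Group $j$ has at most $\eta\ell+1$ members, each with $d_r<\beta\ell\xi_{j-1}$. All other candidates have $d_r=0$. This proves the first claim.

Among the best $\lfloor\ell u\rfloor+1$ candidates, the number in group $j$ is
$$k_j=\ell\,\big|[0,u]\cap((j-1)\eta,j\eta]\big|+O(1).$$
They all avoid $S$ with probability
$$\prod_{j=1}^J\prod_{i=0}^{k_j-1}\Big(1-\frac{|S\cap I_j|}{|I_j|-i}\Big).$$
Since $k_j=o(\beta\ell)$, each factor equals $1-(1+o(1))h_j/\ell$. Taking logarithms proves the second claim. □

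**Proof overview.** We hide the candidate of true rank $t$ near position $X(t)$. A tangent bound on the exponential then gives every probe the same value. The first-order condition for (2) shows that $B$ such probes cannot beat $\Psi_\varphi$. A preliminary truncation makes the estimates uniform in $\varphi$.

*Proof of the lower bound in Theorem 3.* Normalize by
$$\psi(u)=\frac{\varphi(\ell u)}{\varphi(\ell)},\qquad\nu=\frac n{B\ell},\qquad\kappa=\frac K{B\ell^2},$$
so that $\min\{\nu,\kappa\}=1$. Let $\mathcal H$ consist of the functions $\alpha u+\gamma u^2/2$ with $\alpha,\gamma\ge0$ and $\alpha\nu+\gamma\kappa=1$. Then $\Psi_\varphi/\varphi(\ell)=\min_{H\in\mathcal H}\int\psi'e^{-H}$.

*Step 1: truncation.* Fix $\delta\in(0,1/2)$, and put $T=\delta^{-2}$ and $w=\psi'+\delta/T$ on $[0,T]$. Let $H_0(u)=\alpha u+\gamma u^2/2$ minimize $\int_0^Twe^{-H}$ over $\mathcal H$, with value $\Psi_0$.

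One of $u$ and $u^2/2$ belongs to $\mathcal H$; call it $H_1$. Test the function $(1-\delta)H_0+\delta H_1\in\mathcal H$. On $[0,T]$ use (5), and beyond $T$ use $\psi'\le1$ and $H_1(u)\ge u$. This gives
$$\frac{\Psi_\varphi}{\varphi(\ell)}\le\frac{\Psi_0}{1-\delta}+\frac{e^{-1/\delta}}\delta. \tag{7}$$

*Step 2: the first-order condition.* On $[0,T]$ put
$$d\mu=we^{-H_0}du,\qquad m_1=\int u\,d\mu,\qquad m_2=\int\frac{u^2}2\,d\mu,\qquad c=\min\Big\{\frac\nu{m_1},\frac\kappa{m_2}\Big\}.$$
The partial derivatives of the objective in $\alpha$ and $\gamma$ are $-m_1$ and $-m_2$. By optimality, $\alpha>0$ implies $m_1/\nu=1/c$, and $\gamma>0$ implies $m_2/\kappa=1/c$. Hence
$$\int H_0\,d\mu=\alpha m_1+\gamma m_2=1/c. \tag{8}$$

Let $X(t)=c\int(u-t)_+d\mu(u)$. Then $X(0)\le\nu$, $\int_0^TX\le\kappa$ and $-X'(t)=c\,\mu([t,T])$.

Since $\alpha,\gamma\le1$, the density of $\mu$ is at least $(\delta/T)e^{-T-T^2/2}$. Its mass is at most $T+1$. As $\min\{\nu,\kappa\}=1$, the numbers $m_1,m_2,c$ lie between positive constants depending only on $\delta$. In particular, $X(0)\le C_\delta$.

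*Step 3: the ranking.* Apply Lemma 9 with $\beta=B$, $\eta=T/J$ and
$$\xi_j=\theta X(j\eta),\qquad\theta=\frac1{1+(C_\delta+1)\eta}.$$
The construction fits because $\xi_0\le\nu$. The gaps are bounded below in terms of $\delta$ and $J$, so the slopes $h_j$ of every $B$-set are bounded. Since $X$ decreases and $\kappa\ge1$,
$$\eta\sum_j\xi_{j-1}\le\theta(\kappa+\eta C_\delta)\le\kappa-\theta\eta .$$
Thus $\operatorname{inv}(x)\le K$ for large $B$ and $\ell$.

*Step 4: the tangent bound.* Every $B$-set $S$ satisfies
$$\int H_S\,d\mu=\sum_jh_j\int_{(j-1)\eta}^{j\eta}\mu([t,T])\,dt=\sum_j\frac{h_j(\xi_{j-1}-\xi_j)}{\theta c}\le\frac1{\theta c}.$$
Use (1), Lemma 9, the inequality $e^{-H_S}\ge e^{-H_0}(1+H_0-H_S)$, and (8). We obtain
$$\frac{\mathbb E\varphi(\rho)}{\varphi(\ell)}\ge\int_0^Twe^{-H_S}-\delta-o(1)\ge\Psi_0-\frac{(C_\delta+1)\eta}c-\delta-o(1).$$
Averaging extends this bound to randomized rules. For fixed $\delta$ and $J$, the error term is uniform in $\varphi,n,K$ and $S$. Let $B,\ell\to\infty$, then $J\to\infty$, then $\delta\to0$. Equations (6) and (7) complete the proof. □

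*Proof of Corollary 4.* The assumptions imply $\ell\to\infty$. Substituting $t=nu/B$ and $\alpha=pB/n$ in (2) gives $B\Psi_\varphi=\Phi(2KB/n^2)$. Here $2KB/n^2\to z$ and $\Phi$ is continuous, so Theorem 3 gives the limit.

The integral defining $\Phi$ is strictly convex in $p$, with derivative
$$\int_0^\infty\Big(\frac{u^2}z-u\Big)e^{-pu-(1-p)u^2/z}\,du .$$
At $p=0$ this equals $\sqrt{\pi z}/4-z/2$, which is nonnegative exactly when $z\le\pi/4$. At $p=1$ it equals $2/z-1$, which is nonpositive exactly when $z\ge2$. The values of the objective at these endpoints are $\sqrt{\pi z}/2$ and $1$. □

### A.4 Proof of Theorem 5

**Proof overview.** For the harmonic rule, Cauchy–Schwarz and a telescoping sum give the constant. For the lower bound, we hide the best candidates in reverse order in a window of log-uniform width. Each probe is useful at only a bounded range of log-widths.

*Proof.* Write $\Lambda=\ln(n/B)$.

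*Upper bound.* The harmonic probabilities sum to at most $\beta(1+\ln(n/\beta))\le B$, and $\beta=(1+o(1))B/\Lambda\to\infty$. Fix $x$ and put $k=\operatorname{inv}(x)$. If $k<\beta$, then $x_1\le\beta$ and $\rho=0$. Assume $k\ge\beta$. By Lemma 6,
$$\mathbb E\rho\le\sum_{r=1}^ns_r,\qquad s_r=\prod_{j\le r}(1-\beta/x_j)_+\le\exp\Big(-\beta\sum_{j\le r}\frac1{x_j}\Big).$$
Let $L=\lceil\sqrt k\,\beta^{-1/4}\rceil$, so that $k/\sqrt\beta\le L^2\le4k/\sqrt\beta$. We bound the sum over three ranges of $r$.

First consider $r\le L$, and put $s_0=1$. Since $s_{r-1}-s_r\ge\beta s_r/x_r$, we have $s_r^2/x_r\le(s_{r-1}^2-s_r^2)/(2\beta)$. Cauchy–Schwarz and (4) give
$$\sum_{r\le L}s_r\le\Big(\sum_{r\le L}x_r\Big)^{1/2}\Big(\sum_{r\le L}\frac{s_r^2}{x_r}\Big)^{1/2}\le\sqrt{\frac{k+L^2}{2\beta}}=(1+o(1))\sqrt{\frac k{2\beta}}.$$

Next, $\sum_{j\le L}1/x_j\ge L^2/(k+L^2)$, so $s_L\le e^{-\sqrt\beta/5}$. The terms with $L<r\le4\sqrt k$ contribute at most $4\sqrt k\,e^{-\sqrt\beta/5}$.

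Finally, let $r>4\sqrt k$. Suppose that $q$ of the first $r$ positions hold candidates outside the true top $r$. Then $q$ top-$r$ candidates appear later, so $q^2\le k$. Hence
$$\sum_{j\le r}\frac1{x_j}\ge\sum_{i=q+1}^r\frac1i\ge\ln\frac r{2\sqrt k}.$$
Thus $s_r\le(2\sqrt k/r)^\beta$, and these terms contribute at most $5\sqrt k\,2^{-\beta}$. The last two contributions are $o(\sqrt{k/\beta})$ uniformly in $x$, which proves the upper bound.

*Lower bound.* Now put $\beta=B/\Lambda$ and fix $\eta=1/(J+1)$. Draw $W$ with $\ln W$ uniform on $[\ln B,\ln n]$. Apply Lemma 9 with scale $\ell=W/\beta\ge\Lambda$ and levels $\xi_j=1-j\eta$, so that $T=1-\eta$. Every resulting ranking has
$$\operatorname{inv}(x)\le\beta\ell^2\big(\tfrac12+O(\eta)+o(1)\big). \tag{9}$$

Fix $S$ and $W$. We claim that
$$\mathbb E[\rho/\ell\mid W]\ge\frac34-\frac\eta2\sum_jh_j\xi_{j-1}^2-O(\eta)-o(1). \tag{10}$$
If some $h_j>2/\eta^3$, the right side is negative and there is nothing to prove. Otherwise Lemma 9 applies uniformly, and (10) follows by integrating
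$$e^{-H_S(u)}\ge(1-u)\big(1-\ln(1-u)-H_S(u)\big)$$
over $[0,T]$. Here we use $\int_0^1(1-u)(1-\ln(1-u))\,du=3/4$ and $\int_t^T(1-u)\,du\le(1-t)^2/2$.

For $i\in I_j$ we have $\xi_{j-1}\le i/W+\eta$. Therefore
$$\frac\eta2\sum_jh_j\xi_{j-1}^2\le\frac1{2\beta}\sum_{i\in S,\ \eta W<i\le W}\Big(\frac iW+\eta\Big)^2 .$$
The average of the right side over $W$ is at most
$$\frac B{2\beta\Lambda}\int_\eta^1(y+\eta)^2\,\frac{dy}y=\frac14+O(\eta).$$
Every rule thus has $\mathbb E[\rho/\ell]\ge1/2-O(\eta)-o(1)$.

If the rule guarantees $\mathbb E\rho\le A\sqrt{\operatorname{inv}(x)}$, then (9) bounds the same expectation by $A\sqrt{\beta(1/2+O(\eta)+o(1))}$. Since $\eta$ can be taken arbitrarily small,
$$A\ge\frac{1-o(1)}{\sqrt{2\beta}}=(1-o(1))\sqrt{\frac\Lambda{2B}}.\qquad\square$$
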